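# On the Reconstruction Threshold of Early-Released Discrete Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopping a discrete diffusion model (DDM) early has been proposed as a way to protect its training data. Per-instance differential privacy measures this protection against an adversary who knows every record but one. We ask how much more protection it gives against an adversary who knows less. Suppose that $u$ of the $s$ training records, each with $n$ features, are hidden. We find a phase transition in an explicit signal level $\kappa$ of the release step. If $\kappa>1/4$, recovering the entire dataset exactly takes $\Theta(s^2\log n)$ generated samples in the worst case, for every $u$. If $\kappa\le1/4$, it takes $s^2u^{\log_2(1/(4\kappa))}$ samples, up to one logarithmic factor. The attack runs in polynomial time and uses only the samples. These rates hold at every noise level for binary features and for features with at least 12 categories. For 3 to 11 categories they hold outside a narrow window around the transition, inside which we determine the exponent to within 0.09.

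## 1 Introduction

Categorical tables often cannot be shared, and DDMs are a common tool for producing synthetic substitutes (Austin et al., 2021). Wei et al. (2024) studied the privacy that these models provide without private training, using per-instance differential privacy (pDP). For $m$ generated samples, their leakage bound has order $m/s$ at the end of generation and order $m/s^2$ in the noisy regime. They therefore suggest releasing samples from an earlier step.

The adversary behind such a bound knows all the other records. The adversary in the black-box experiments of Wei et al. is not told which records were used for training. This difference could matter a great deal. A release can conceal a single edit only within sampling error, but it might conceal many simultaneous edits whose effects cancel. This leads to our question:

> *How many early-released samples does it take to recover the training set, and how does that number depend on how much of the set is already known?*

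For binary features the answer is simple. Let $a=\bar\alpha_t$ be the cumulative diffusion coefficient at the release step. Up to a logarithmic factor, an adversary who knows no records needs

$$s^{\max\{2,\ 2\log_2(1/a)\}}$$

samples in the worst case. The exponent stays at 2, its value for the fully informed adversary, until the release flips a quarter of all bits. Only beyond that point does ignorance of the other records have a polynomial cost.

The attack exploits the fact that a training set has integer counts. Inverting the noise on $d$ features multiplies the sampling error by $a^{-d}$. However, lower-order counts can be rounded to their exact values and subtracted. The next count can then be read with a test function of size $2^{-d}$, and the two effects balance at $a=1/2$. For larger alphabets we build test functions adapted to the prefix tree of the remaining uncertainty.

Our statements concern the worst dataset of a given size. Like the main privacy term of Wei et al., they describe a model whose generation path closely follows its forward path.

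### 1.1 More Related Work

**(a) Privacy of generated samples.** Lin et al. (2021) bound the inherent privacy of GAN samples. Cheng et al. (2026) account for the privacy of early stopping in continuous diffusion with a clipped empirical denoiser. The lower bound of Wei et al. concerns one fully denoised sample. Reconstruction attacks originate with Dinur and Nissim (2003). Balle et al. (2022) study informed adversaries, and Cairney-Leeming et al. (2026) find a transition for reconstruction under differential privacy.

**(b) Population recovery.** An ideal early release is a random training record with independent noise on each feature. Our problem is therefore noisy population recovery (Dvir et al., 2012) for an empirical distribution. After work of Wigderson and Yehudayoff (2012) and Lovett and Zhang (2015), De, Saks and Tang (2016) gave a polynomial algorithm for sparse binary populations. For exact recovery of $s$ records, it uses $s^{\tilde O(1/a^4)}\mathrm{poly}(n)$ samples. This is the best published bound that we know. Their theorem permits arbitrary weights. For datasets, we obtain the exact exponent, its transition, and its dependence on side information.

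Several of our ingredients are established. Recovering one feature at a time comes from population recovery. Successive rounding follows Babai (1986), and Krishnamurthy et al. (2020) use discreteness of moments to learn mixtures exactly. The parity example, and the fact that vanishing marginals force a large support, are classical in the theory of null designs (Frankl and Pach, 1983). The new step is Lemma 1, which brings the variance of each rounded count down to the scale of the lower bound.

## 2 Preliminaries

Let $\mathcal X=\{0,\dots,k-1\}$ with $k\ge2$. A dataset $\mathcal V$ is a multiset of $s$ records in $\mathcal X^n$.

**Discrete Diffusion Models.** Forward step $r$ keeps each feature with probability $\alpha_r$ and otherwise resamples it uniformly. Fix a release step $t$ and put

$$a=\bar\alpha_t=\prod_{r\le t}\alpha_r\in(0,1),\qquad \mu=\frac{1-a}{k},\qquad Q(x,y)=a\mathbf 1\{x=y\}+\mu .$$

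On strings, $Q$ denotes the product kernel. The forward marginal at step $t$ is

$$q_{\mathcal V}=\frac1s\sum_{x\in\mathcal V}Q(x,\cdot).$$

The mechanism $\mathcal M_t(\mathcal V;m)$ runs the trained reverse process from step $T$ to step $t$, independently $m$ times. We write $p_{\mathcal V}$ for the law of one output. The release is *ideal* if $p_{\mathcal V}=q_{\mathcal V}$.

**Reconstruction with Side Information.** The adversary knows $n,k,s,a$ and receives $s-u$ of the records, where $1\le u\le s$.

**Definition 1 (Reconstruction Threshold).** The threshold $m^*(s,u,n)$ is the least $m$ for which some procedure, given the disclosed records and $m$ ideal samples, outputs $\mathcal V$ with probability at least $2/3$. This must hold for every dataset and every choice of disclosed records.

The case $u=1$ is the informed adversary of differential privacy. The case $u=s$ is an adversary who knows no records.

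**Other Notations.** For $2\le j\le k$, define

$$b_j=a+j\mu,\qquad \theta_j=\frac{(j-1)b_j}{j^2a^2},\qquad \kappa=\frac{a^2}{b_2}=\frac{ka^2}{2+(k-2)a}.$$

Thus $\theta_2=1/(4\kappa)$, and $\kappa=a^2$ when $k=2$. Our exponents are

$$\lambda=\max\{0,\log_2\theta_2\},\qquad \Lambda=\max\Big\{0,\ \max_{2\le j\le k}\log_j\theta_j\Big\}.$$

Finally, set $M=2s^2(2u)^\Lambda/\kappa$. Total variation is half the $\ell_1$ distance.

## 3 Main Results

### 3.1 The Reconstruction Threshold of DDMs

We use the path-gap assumption of Wei et al., at the release step only.

**Assumption 1 (Small Path Gap).** $\|p_{\mathcal V}-q_{\mathcal V}\|_{\rm TV}\le1/(8M)$.

When $\Lambda=0$, this asks for a gap of order $s^{-2}$. That is also the accuracy at which the path-gap error of Wei et al. falls to the size of their noisy-regime privacy term. The usual factorized sampler with exact denoisers satisfies the assumption after polynomially many steps (Appendix E).

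**Theorem 1 (Exact Reconstruction from an Early Release).** *Under Assumption 1, Algorithm 1 outputs $\mathcal V$ with probability at least $1-\beta$ whenever*

$$m\ge42M\ln(2nku/\beta).$$

*If $\theta:=\max_j\theta_j<1$, it also suffices that*

$$m\ge\frac{84s^2}{\kappa(1-\theta)}\ln(3nk/\beta).$$

*The algorithm uses $\mathrm{poly}(n,k,s,m)$ arithmetic operations.*

**Quantity $\theta_j$.** Suppose a count involves a feature on which $j$ categories remain in question. That feature multiplies our variance bound by $\theta_j$, and it divides the candidate records into $j$ groups. Since there are at most $u$ candidates, the relevant exponent is $\log_j\theta_j$.

**Tightness of the Attack.** The polynomial lower bound holds even for deciding the membership of one specified record.

**Theorem 2 (Lower Bounds).**

*(a) Suppose $n>\log_2u$ or $\kappa\ge1/4$. There are two datasets of size $s$, sharing $s-u$ disclosed records, and a record $v^*$ that occurs in exactly one of them, with the following property. If both releases satisfy Assumption 1 and*

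$$m\le\frac{\mu}{600a^2}\,s^2(u/2)^\lambda,$$

*then every membership test for $v^*$ errs with probability at least $0.44$ on one of the datasets.*

*(b) If $n\ge8$, then $m^*(s,u,n)\ge\mu s^2\ln n/(6a^2)$.*

Call $(k,a)$ *exceptional* if $3\le k\le11$ and $0.2<\kappa\le0.275$. For all other pairs, the two exponents coincide.

**Theorem 3 (Phase Transition).** *Fix a pair $(k,a)$ that is not exceptional. Let $n\ge2$ and $1\le u\le s$. With constants depending only on $k$ and $a$:*

*(i) If $\kappa>1/4$, then $m^*(s,u,n)=\Theta(s^2\log n)$.*

*(ii) If $\kappa\le1/4$ and $n>\log_2u$, then*

$$\Omega\big(s^2u^{\log_2(1/(4\kappa))}\big)\le m^*(s,u,n)\le O\big(s^2u^{\log_2(1/(4\kappa))}\log(nu)\big).$$

*For exceptional pairs the lower bounds still hold, and $m^*=O(s^2u^{\lambda+0.09}\log(nu))$.*

**Discussion on Theorem 3.** The datasets used for Theorem 2(b) already differ in their single-column counts. In regime (i), recovering the whole table with no side information therefore has the same worst-case cost, up to a constant, as recovering its column counts with all but one record disclosed. In regime (ii), each doubling of the number of hidden records multiplies the polynomial cost by $1/(4\kappa)$.

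### 3.2 Impact of the Release Step and the Alphabet

**Influence of the Release Step.** The equation $\kappa=1/4$ has the solution

$$a_*(k)=\frac{k-2+\sqrt{(k-2)^2+32k}}{8k}.$$

Against the informed adversary, the exponent of $s$ is 2 at every fixed noise level. Against an adversary who knows no records, it grows without bound as $a$ decreases from $a_*(k)$. For example, a binary release at $a=1/4$ can require order $s^4$ samples. A comparison of adjacent datasets does not detect this additional protection.

**Influence of the Alphabet.** We have $a_*(2)=1/2$, $a_*(12)=1/3$, and $a_*(k)\to1/4$ as $k\to\infty$. Larger alphabets thus call for an earlier release. Resampled entries spread over more categories, so they provide less cover for any particular pair.

### 3.3 The Algorithm for Reconstructing a Training Set

For a function $f$ on strings and a set $S$ of features, let $f_S$ be the marginal obtained by summing out the other features. For a linear space $K$, let $K_S=\{f_S:f\in K\}$. Write $(Qf)(y)=\sum_xf(x)Q(x,y)$.

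At stage $i$, the first $i-1$ columns have been recovered as a multiset of prefixes. Let $W$ be the set of prefixes of hidden records, so $|W|\le u$. For a category $c$, let $h(w)$ count the hidden records with prefix $w$ and $i$-th entry $c$. Let $h^\circ$ be the corresponding known count for the disclosed records.

**Algorithm 1: Reconstruction by Successive Rounding**

For $i=1,\dots,n$ and each $c\in\mathcal X$, initialize the affine space $H=\mathbb R^W$. Repeat the following until $H$ is a point, breaking ties by a fixed rule.

1. Let $K=H-H$. Starting from $S=\{1,\dots,i-1\}$, delete features until $S$ is inclusion-minimal with $K_S\ne\{0\}$. Put $d=|S|$.
2. Let $\nu$ be the empirical law of all $s$ records on $S$, which is known from the earlier stages. Choose $z$ and $\varphi_z$ as in Lemma 1(c), applied to $K_S$ and $\nu$.
3. Compute the sample mean $\bar X$ of
$$X(y)=s\,a^{-d}\,\frac{\mathbf 1\{y_i=c\}-\mu}{a}\,\varphi_z(y_S).$$
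4. Take any $g\in H$. Let $r$ be the integer nearest to
$$\bar X+g_S(z)-a^{-d}\langle\varphi_z,Q(g+h^\circ)_S\rangle .$$
5. Replace $H$ by $\{f\in H:f_S(z)=r\}$.

The remaining point is the estimate of $h$. Once all categories have been processed, extend the prefixes accordingly. Abort if the estimates are not valid counts extending the previous stage.

## 4 Conclusion

Early release has two regimes. In the first, order $s^2\log n$ samples reveal any training set in full, whatever the adversary knows beforehand. In the second, hidden records can mask one another, and the worst-case cost grows as an explicit power of their number.

## 5 Limitations and Future Work

- We have not determined the exact exponent for exceptional pairs. We conjecture that it is $\lambda$. Proposition 2 shows that no argument based on two datasets can give a larger one.
- Particular datasets may be much easier to recover than the worst case.
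- Samplers with few steps, or denoisers that generalize beyond the training set, need not satisfy Assumption 1. We report no experiments on such models.

# Appendix

## A Proof of Theorem 1

### A.1 Notations

A function on $\mathcal X^d$ is *balanced* if it sums to zero along every axis-parallel line. The resampling part of each one-feature kernel annihilates such a function. Hence

$$Qf=a^df\qquad\text{for balanced }f. \tag{1}$$

Let $\mathcal K\neq\{0\}$ be a linear space of balanced functions on $\mathcal X^d$, and let $A$ be the union of their supports. For $z\in A$ and $1\le l\le d$, set

$$J_l(z)=\{x_l:x\in A,\ x_{<l}=z_{<l}\},\qquad j_l=|J_l(z)|.$$

These are the children of $z_{<l}$ in the prefix tree of $A$. Define

$$\varphi_z(y)=\prod_{l=1}^d\Big(\mathbf 1\{y_l=z_l\}-\frac{\mathbf 1\{y_l\in J_l(z)\}}{j_l}\Big),\qquad N_z=\prod_{l=1}^dj_l,\qquad \Theta_z=\prod_{l=1}^d\theta_{j_l}.$$

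Empty products equal 1.

### A.2 Proof Sketch

Minimality of $S$ makes all the remaining uncertainty on $S$ balanced, so the noise acts on it by the scalar in (1). One further integer count can then be estimated with small variance. Rounding makes this count exact, so errors do not accumulate.

### A.3 Main Proof

**Step 1: Finding a Count with Small Variance.** The following lemma is proved in Appendix D.

**Lemma 1 (Prefix-Tree Test Functions).** *Suppose $|A|\le u$.*

*(a) For every $z\in A$, all $j_l\ge2$, and $\langle\varphi_z,f\rangle=f(z)$ for every $f\in\mathcal K$.*

*(b) For every $z\in A$, $a^{-d}\|\varphi_z\|_\infty\le N_z\Theta_z$.*

*(c) For every probability distribution $\nu$ on $\mathcal X^d$, some $z\in A$ satisfies*

$$N_z\le2u\qquad\text{and}\qquad a^{-2d}\langle Q\nu,\varphi_z^2\rangle\le2\Theta_z .$$

In the algorithm, minimality gives $f_{S\setminus\{l\}}=0$ for all $f\in K$ and $l\in S$. Thus $K_S$ consists of balanced functions. Their supports lie in the projection of $W$, which has at most $u$ points. The lemma therefore applies.

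**Step 2: Identifying the Rounded Quantity.** Suppose all earlier roundings were correct, so $h\in H$. Put $\xi(y)=(\mathbf 1\{y_i=c\}-\mu)/a$. Under $Q(x,\cdot)$, this variable has mean $\mathbf 1\{x_i=c\}$ and is independent of $y_S$. Writing $q=q_{\mathcal V}$, we obtain

$$\mathbb E_qX=a^{-d}\langle\varphi_z,Q(h+h^\circ)_S\rangle .$$

For any $g\in H$, the function $(h-g)_S$ belongs to $K_S$. By (1) and Lemma 1(a),

$$\mathbb E_qX+g_S(z)-a^{-d}\langle\varphi_z,Q(g+h^\circ)_S\rangle
=g_S(z)+\langle\varphi_z,(h-g)_S\rangle=h_S(z).$$

The right side is an integer. The rounding is therefore correct whenever $|\bar X-\mathbb E_qX|<1/2$.

Since $z\in A$, the functional $f\mapsto f_S(z)$ is nonconstant on $H$. Each iteration reduces $\dim H$ by one, and there are at most $nku$ iterations in total.

**Step 3: Bounding One Rounding Error.** For every record $x$,

$$\mathbb E_{Q(x,\cdot)}\xi^2\le\frac{Q(x_i,c)+\mu^2}{a^2}\le\frac{b_2}{a^2}=\frac1\kappa .$$

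Also $|\xi|\le1/a\le1/\kappa$. Set $V=2s^2\Theta_z/\kappa$. Conditional independence, Lemma 1(b,c), and $u\le s$ give

$$\mathbb E_qX^2\le V,\qquad |X|\le\frac{2su\Theta_z}{\kappa}\le V .$$

Since $\theta_j\le j^\Lambda$, we have $\Theta_z\le N_z^\Lambda\le(2u)^\Lambda$, and hence $V\le M$. For $p=p_{\mathcal V}$, Assumption 1 yields

$$|\mathbb E_pX-\mathbb E_qX|\le\frac{2V}{8M}\le\frac14,\qquad \mathbb E_pX^2\le V+\frac{V^2}{8M}\le\frac{9V}{8}.$$

Bernstein's inequality, with $|X-\mathbb E_pX|\le2V$, now gives

$$\Pr\Big(|\bar X-\mathbb E_qX|\ge\frac12\Big)
\le2\exp\Big(-\frac{m/16}{9V/4+V/3}\Big)\le2e^{-m/(42V)}. \tag{2}$$

**Step 4: Combining the Iterations.** Consider the run in which every rounding returns the true count. Its list of statistics $X$ depends only on the dataset and the disclosed records. If every statistic on this fixed list has error below $1/2$, the actual run coincides with it, by induction. We may therefore use the same samples throughout and take a union bound in (2). This proves the first sample bound.

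Suppose now that $\theta<1$. A statistic with $|S|=d$ has

$$V\le\frac{2s^2\theta^d}{\kappa}\le\frac{2s^2}{\kappa(1-\theta)(d+1)},$$

because $(d+1)\theta^d\le\sum_{l=0}^d\theta^l$. No tuple $(i,c,S,z)$ is used twice, so there are at most $(nk)^{d+1}$ such statistics. Under the second sample bound, the failure probability is at most

$$2\sum_{d\ge0}(nk)^{d+1}\Big(\frac{\beta}{3nk}\Big)^{d+1}\le\beta .$$

Finally, each iteration uses linear algebra in dimension at most $u$ and examines at most $u$ choices of $z$. Both $\varphi_z$ and $\varphi_z^2$ are product functions. Each required inner product is thus a sum of at most $s$ products of one-feature sums. The running time is polynomial. ∎

## B Proof of Theorem 2

For probability distributions $P,P'$, write

$$\Delta(P,P')=\sum_y\frac{(P(y)-P'(y))^2}{P(y)+P'(y)},\qquad \mathsf H^2(P,P')=\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2 .$$

We use the standard inequalities $\Delta/2\le\mathsf H^2\le\Delta$ and $\|P^{\otimes m}-P'^{\otimes m}\|_{\rm TV}\le\sqrt{m\mathsf H^2}$.

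**Part (a).** Let $D=1+\lfloor\log_2u\rfloor$ if $\kappa<1/4$, and let $D=1$ otherwise. Then $D\le n$, $2^{D-1}\le u$, and $(4\kappa)^{D-1}\le(u/2)^{-\lambda}$.

Take $C=\{0,1\}^D\times\{0\}^{n-D}$ and $v^*=0^n$. Put $r=\lfloor(s-2^{D-1})/2^D\rfloor$. Choose a common multiset of $s-2^{D-1}$ records from $C\setminus\{v^*\}$ containing each point of that set at least $r$ times. Add the even-weight points of $C$ to obtain $\mathcal V$, and the odd-weight points to obtain $\mathcal V'$. Only $\mathcal V$ contains $v^*$. Disclose any $s-u$ common records.

In the ideal releases, the last $n-D$ features are independent noise with the same law, so we discard them. Let $P,P'$ be the resulting laws. The parity sign on $\{0,1\}^D$, extended by zero, is balanced. By (1), $|P-P'|$ equals $a^D/s$ on this cube and vanishes elsewhere.

For $y$ in the cube, $\sum_{x\in\{0,1\}^D}Q(x,y)=b_2^D$ and $Q(0^D,y)\le(a+\mu)^D$. Hence

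$$P(y)+P'(y)\ge\frac{2r+1}{s}\big(b_2^D-(a+\mu)^D\big)\ge\frac{2r+1}{s}\,\mu b_2^{D-1}.$$

The definition of $r$ gives $s\le3(2r+1)2^{D-1}$. Therefore

$$\Delta(P,P')\le\frac{2^Da^{2D}}{s(2r+1)\mu b_2^{D-1}}\le\frac{6a^2}{\mu s^2}(4\kappa)^{D-1}.$$

For the stated $m$, the two ideal $m$-sample releases are within total variation $0.1$. Since $\mu/a^2\le1/\kappa$ and $\lambda\le\Lambda$, we also have $m\le M/1200$. Passing to the actual releases adds at most $2m/(8M)<0.01$. The two error probabilities of any test thus sum to at least $0.89$.

**Part (b).** Let $\mathcal V_i$ consist of $s-1$ zero records and the $i$-th unit vector. Disclose $s-u$ zero records. The laws $q_{\mathcal V_i}$ and $P_0=Q(0^n,\cdot)$ are products that differ only in feature $i$. Thus

$$D_{\rm KL}(q_{\mathcal V_i}\|P_0)\le\chi^2(q_{\mathcal V_i}\|P_0)=\frac{a^2}{s^2}\Big(\frac1\mu+\frac1{a+\mu}\Big)\le\frac{2a^2}{\mu s^2}.$$

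By Fano's inequality, a uniformly random $i$ is identified with probability at most

$$\frac{2ma^2/(\mu s^2)+\ln2}{\ln n}.$$

For $n\ge8$ we have $\ln2/\ln n\le1/3$, so success probability $2/3$ requires the stated number of samples. ∎

## C Proof of Theorem 3

**Lemma 2 (Comparing the Exponents).** *We always have $\Lambda\le\lambda+0.09$. If $(k,a)$ is not exceptional, then $\Lambda=\lambda$, and $\kappa>1/4$ implies $\max_j\theta_j<1$.*

The upper bounds follow from Lemma 2 and Theorem 1 with $\beta=1/3$. The lower bound in (ii) is Theorem 2(a), since reconstruction decides membership. The lower bound in (i) follows from Theorem 2(b) when $n\ge8$, and from Theorem 2(a) when $2\le n<8$. ∎

## D Main Lemmas and Corresponding Proofs

### D.1 Proof of Lemma 1

Let $\psi_l$ denote the $l$-th factor of $\varphi_z$.

**(a)** Choose $f\in\mathcal K$ with $f(z)\ne0$. Since $f$ is balanced, the line through $z$ in direction $l$ contains another point of its support. That point has the prefix $z_{<l}$, so $j_l\ge2$.

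Now let $f\in\mathcal K$ be arbitrary. For every suffix $y_{>l}$, the function $c\mapsto f(z_{<l},c,y_{>l})$ is supported on $J_l(z)$ and sums to zero. Hence

$$\sum_c\psi_l(c)f(z_{<l},c,y_{>l})=f(z_{\le l},y_{>l}).$$

Applying this identity for $l=1,\dots,d$ gives $\langle\varphi_z,f\rangle=f(z)$.

**(b)** With $j=j_l\ge2$, we have $|\psi_l|\le1-1/j$. Since $b_j\ge a$, it follows that $|\psi_l|/a\le j\theta_j$. Multiply over $l$.

**(c)** Choose $Z\in A$ by descending the prefix tree and selecting a uniformly random child at each level. Then $\Pr(Z=z)=1/N_z$, so

$$\Pr(N_Z>2u)<\frac{|A|}{2u}\le\frac12 . \tag{3}$$

Condition on $Z_{<l}$. This fixes $J=J_l(Z)$ and $j=|J|$. For every category $y$,

$$\mathbb E[\psi_l(y)^2\mid Z_{<l}]=\frac{j-1}{j^2}\mathbf 1\{y\in J\}.$$

Every input category $x_l$ satisfies $Q(x_l,J)\le b_j$. Consequently

$$\mathbb E\left[\frac{\sum_yQ(x_l,y)\psi_l(y)^2}{a^2\theta_j}\ \middle|\ Z_{<l}\right]\le1 .$$

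Fix $x\in\mathcal X^d$. The $l$-th ratio depends only on $Z_{\le l}$, so successive conditioning shows that the product of the $d$ ratios has expectation at most 1. Averaging over $x\sim\nu$ gives

$$\mathbb E\,\frac{\langle Q\nu,\varphi_Z^2\rangle}{a^{2d}\Theta_Z}\le1 .$$

By Markov's inequality, this last ratio exceeds 2 with probability at most $1/2$. Together with (3), this shows that some $z$ satisfies both conditions. ∎

### D.2 Proof of Lemma 2

The case $k=2$ is immediate. Fix $3\le j\le k$ and put $\rho=\mu/a$, so that $1/a=1+k\rho$. With $w=1-2/j\ge1/3$, direct calculation gives

$$\theta_2=\frac{(1+2\rho)(1+k\rho)}4,\qquad
r_j(\rho):=\frac{\theta_j}{\theta_2}=\frac{4(j-1)(1+j\rho)}{j^2(1+2\rho)}=1+\frac{w(2\rho-w)}{1+2\rho}.$$

Both quantities increase with $\rho$. Let $\rho_*$ solve $\theta_2=1$.

If $k\ge12$, then $\rho_*\le1/6$, so $r_j(\rho_*)\le1$. For every $k\ge3$ we have $\rho_*<5/12$, so

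$$r_j(\rho_*)\le1+\frac{\rho_*^2}{1+2\rho_*}<1+\frac{25}{264}<1.1 .$$

**Case $\kappa>1/4$.** Here $\rho<\rho_*$ and $\theta_j\le r_j(\rho_*)/(4\kappa)$. This is below 1 if $k\ge12$ or $\kappa>0.275$. In every case it is below $1.1<3^{0.09}\le j^{0.09}$.

**Case $\kappa\le1/4$.** The logistic function is $1/4$-Lipschitz. Therefore

$$\frac{d\ln r_j}{d\ln\rho}=\frac{j\rho}{1+j\rho}-\frac{2\rho}{1+2\rho}\le\frac14\ln\frac j2 .$$

For $\rho\ge\rho_*$ we also have

$$\frac{d\ln\theta_2}{d\ln\rho}=\frac{2\rho}{1+2\rho}+\frac{k\rho}{1+k\rho}\ge1-\frac1{4\theta_2}\ge\frac34 .$$

Integrate from $\rho_*$, and use $\ln\theta_2=\lambda\ln2$ and $(\ln2)/3<1/4$. This gives $r_j(\rho)\le r_j(\rho_*)(j/2)^{\lambda/4}$. Hence

$$\theta_j=2^\lambda r_j(\rho)\le r_j(\rho_*)\,(3/2)^{-3\lambda/4}\,j^\lambda .$$

The coefficient of $j^\lambda$ is always below $1.1<j^{0.09}$. It is at most 1 if $k\ge12$. It is also at most 1 if $\kappa\le0.2$, because then $\lambda>0.32$ and $(3/2)^{0.24}>1.1$. ∎

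## E Additional Results and Proofs

The first proposition shows that Assumption 1 is attainable. It is an elementary discretization bound; see Dmitriev et al. (2026) for a finer analysis of related samplers.

**Proposition 1 (Path Gap of the Factorized Sampler).** *Start from the uniform law at step $T$. At each reverse step, sample the features independently from their marginals under the exact reverse kernel. Then*

$$\|p_{\mathcal V}-q_{\mathcal V}\|_{\rm TV}\le n\bar\alpha_T+\frac{2n^2}{(1-a)^2}\sum_{r=t+1}^T(1-\alpha_r)^2 .$$

*In particular, with $R=T-t$ and $\alpha_r=R^{-1/R}$ for $r>t$, the gap is $O_a(n^2\log^2R/R)$.*

*Proof.* Initialization contributes at most $n\bar\alpha_T$. Fix a step $r>t$ and the state at that step. Given the clean record, the features reverse independently. A feature changes only if it was resampled in forward step $r$, which has conditional probability at most $\varepsilon=(1-\alpha_r)/(1-a)$.

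Let $L$ count the changed features. Under both the exact and the factorized kernel, $\mathbb E[L(L-1)]\le n^2\varepsilon^2$. The kernels have the same one-feature marginals, and hence the same $\mathbb EL$. We bound the positive part of their difference on three sets.

- On $\{L\ge2\}$, its mass is at most $n^2\varepsilon^2/2$.
- On $\{L=1\}$, each probability equals a common marginal minus a contribution from $\{L\ge2\}$. These contributions sum to $\mathbb E[L;L\ge2]\le n^2\varepsilon^2$.
- On $\{L=0\}$, the identity $\Pr(L=0)=1-\mathbb EL+\mathbb E(L-1)_+$ gives the bound $n^2\varepsilon^2/2$.

The kernels are thus within total variation $2n^2\varepsilon^2$. Sum over the steps. ∎

The second proposition shows that $\lambda$ is the correct exponent for distinguishing two datasets, including at exceptional pairs.

**Proposition 2 (Two Candidate Datasets).** *For every $k$ and $a$, any two distinct datasets of size $s$ that share $s-u$ records can be distinguished from $O(s^2(2u)^\lambda)$ ideal samples.*

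*Proof.* Let $f$ be the difference of their count functions. Choose a minimal $S$ with $f_S\ne0$, and put $d=|S|$. Then $f_S$ is balanced and integer valued.

By Lemma 1(a), whose proof does not use the size bound, the prefix tree of its support contains a complete binary subtree. Let $B$ be the set of its $2^d$ leaves. We have $2^d\le2u$ and $Q(x,B)\le b_2^d$ for every $x$.

For the two noisy marginals $P,P'$ on $S$, equation (1) and Cauchy–Schwarz give

$$\Delta(P,P')\ge\frac{(2^da^d/s)^2}{2b_2^d}=\frac{(4\kappa)^d}{2s^2}\ge\frac1{2s^2(2u)^\lambda}.$$

The two errors of the likelihood-ratio test sum to at most $(1-\mathsf H^2/2)^m\le e^{-m\Delta/4}$, which proves the claim. ∎
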